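\documentclass[onecolumn,english,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Bounds for Learning Lossless Source Coding of General Stationary Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much training does a learned coder need in order to compete with a
universal coder, for an arbitrary class of stationary sources on a finite
alphabet? The paper bounds this by three numbers attached to the class at
length $l$: the minimax average redundancy per symbol $R$, the minimax
pointwise redundancy per sequence $\rho$, and an effective number of states
$k$, the exponential of the order-2 R\'enyi information between past and future.

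For every class with $1/l\le R\le 1/4$, about $k\rho/R$ training symbols, in
independent sequences of prescribed lengths, suffice to select one source of
the class that gives a frozen coder with redundancy about $R$. Here ``about''
hides factors polylogarithmic in $l$, $k$ and the alphabet size. No mixing,
ergodicity or parametric form is assumed. For a fixed alphabet and $R$ large
compared with $(\log(kl)/l)^{1/3}$, a frozen block coder removes the
logarithmic factors from the redundancy.

Conversely, there are classes, on alphabets of size polynomial in $k$ and $l$,
for which every coder, frozen or not, needs order $k\rho/R$ training symbols
to halve the redundancy. Shannon information, or any R\'enyi information of
order below 2, cannot replace $\log k$.
\end{abstract}

\section{Introduction}

A source coder can be given its probabilities, it can infer them from the
sequence it is coding, or it can learn them in advance from training data.
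H{\o}st-Madsen \cite{HM} asked how much training is needed before a coder
that is \emph{frozen} when training ends is as good as a universal coder on
sequences of length $l$. For binary IID and Markov sources he arrived at order
$l/\log l$ symbols. For general sources, in contrast, Hershkovits and Ziv
\cite{HZ} had found that approaching the entropy can require training that is
exponential in $l$. The conclusion of \cite{HM} leaves open whether the
contrast is due only to the criterion or also to the simplicity of the
sources. We address this for arbitrary classes of stationary sources.

For IID classes there is a general answer. Averaging the predictions of a
universal coder along a training sequence of length $l$ gives a frozen coder
that is as good as the universal one \cite{YB}, and the universal redundancy
is tied to the metric entropy of the class \cite{YB,HO}. The closest results
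for sources with memory are those of Han, Jana and Wu \cite{HJaW} and Han,
Jiang and Wu \cite{HJiW}. They use the same averaging to predict the next
symbol of the \emph{same} sequence, in \cite{HJiW} at an extra cost given by
the Shannon information between past and future.

As observed in \cite{HM}, coding a \emph{new} sequence is a different problem.
One sequence can stay in one regime for its whole length, so the training must
consist of many independent sequences. A universal code for one long sequence
is not a good code for many short ones, and the averaging argument breaks down.
Existing results for many sequences treat particular parametric models
\cite{BG,SZZMT}, or count each sequence as one sample and measure complexity
directly by the size of the model class \cite{FBM}.

We now state the problem. Logarithms are natural, and we ignore the rounding of
codelengths. Let $\Lambda$ be any set of stationary sources on a finite
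alphabet $\A$, $|\A|\ge2$, and let $P^l$ be the law of $l$ consecutive symbols
of $P$. The average and the pointwise \cite{Sh} minimax redundancies are
\begin{align}
R_l^+&=\frac1l\min_U\sup_{P\in\Lambda}D(P^l\|U),\label{eq:R}\\
\rho_l&=\min_U\sup_{P\in\Lambda}\max_{x\in\A^l}\log\frac{P(x)}{U(x)}
=\log\sum_{x\in\A^l}\sup_{P\in\Lambda}P(x),\label{eq:rho}
\end{align}
where $U$ ranges over distributions on $\A^l$. They satisfy
$lR_l^+\le\rho_l\le l\log|\A|$.

The training consists of independent sequences from the unknown $P$, with
lengths that are fixed in advance and sum to $m$. A learner turns it into a
distribution $V$ on $\A^l$, whose redundancy is $D(P^l\|V)/l$. As in
\cite{HM}, we either bound this except with probability $P_e$ or average it
over the training. We write $R_l^+(m)$ for the minimax average over all
learners and all choices of lengths. Our converse holds for this unrestricted
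quantity. Our achievability results use coders that are frozen in a sense
specified with each theorem.

The memory of a source will be measured by
\begin{equation}
k_l(P)=\sum_{x,y\in\A^l}\frac{P(xy)^2}{P(x)P(y)},\qquad
k_l(\Lambda)=\sup_{P\in\Lambda}k_l(P),\label{eq:k}
\end{equation}
with $0/0=0$. If $X$ and $Y$ are adjacent blocks of length $l$, then
$\log k_l(P)$ is the order-2 R\'enyi divergence of their joint law from the
product of the marginals. Equivalently, $k_l(P)$ is the squared
Hilbert--Schmidt norm of the operator
$\Gamma\phi=E[\phi(Y)|X]$ from $L^2(Y)$ to $L^2(X)$ \cite{Re}. Shortening
either block does not increase this norm, so $k_l$ is nondecreasing in $l$.
Also $I(X;Y)\le\log k_l(P)$ by Jensen's inequality.

One can think of $k_l$ as an effective number of states. It equals 1 for IID
sources. It is at most $r$ for a hidden Markov source with $r$ states, however
slowly it mixes, because $\Gamma$ is then a contraction of rank at most $r$. It
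is at most $K$ if $P(xy)\le KP(x)P(y)$ for all $x,y$, which allows infinite
memory. For a mixture it is at most the sum of the values for the components.
It never exceeds $|\A|^l$.

We show that, up to logarithmic factors, the worst case of the training needed
is
\begin{equation}
m\approx k_l(\Lambda)\,\frac{\rho_l}{R_l^+}.\label{eq:law}
\end{equation}
When the two redundancies are comparable, $\rho_l\approx lR_l^+$, this is
$k_l\,l$. So the training is nearly linear in $l$ for every such class with
bounded $k_l$, and it is exponential in the information that the past carries
about the future.

Section \ref{sec:cover} contains the main step: a universal code for one long
sequence bounds the metric entropy of the short marginals. Sections
\ref{sec:frozen} and \ref{sec:slow} build frozen coders from this, and Section
\ref{sec:conv} gives the converse. Throughout, $C$ is an absolute constant that
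can change from line to line.

\section{From Universal Codes to Metric Entropy}\label{sec:cover}

We use the Hellinger distance, $d_H^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$.
Its square is jointly convex, does not increase under marginalization, and is
at most each of $D(p\|q)$, $\chi^2(p\|q)$ and $\|p-q\|_1$.

Fix $L\ge2$ and $k\ge k_L(\Lambda)$. Let $U$ and $U_*$ attain (\ref{eq:R}) and
(\ref{eq:rho}) at length $L$; we use the same symbols for their marginals on
initial segments. Fix a block length $t$ and a number of blocks $N=2^J\ge2$
with $Nt\le L$. For $z=(y_1,\ldots,y_N)$, $y_i\in\A^t$, define the averaged
predictions
\[
\bar P_z(y)=\frac1N\sum_{i=1}^NP(y|y_1\ldots y_{i-1}),\qquad
\bar U_z(y)=\frac1N\sum_{i=1}^NU(y|y_1\ldots y_{i-1}),\qquad y\in\A^t.
\]
The first is defined when $P(z)>0$. In the second, probabilities conditional on
null events are chosen arbitrarily. Let $Z=(Y_1,\ldots,Y_N)\sim P^{Nt}$. Then
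$E\bar P_Z=P^t$, and convexity and the chain rule give
\begin{equation}
E\,d_H^2(\bar P_Z,\bar U_Z)\le LR_L^+/N.\label{eq:chain}
\end{equation}

For an IID source $\bar P_Z=P^t$, and one sequence suffices. In general we must
combine several sequences, and each of them costs about $\rho_L$ to describe.
The plain average of $s$ sequences has error of order $k/s$, so it would need
$s\approx kN$ to match (\ref{eq:chain}). We show that about $k$ well chosen
sequences are enough, because $\bar P_Z$ fluctuates mainly in about $k$
directions. The proof adapts dyadic arguments from the theory of weak
dependence \cite{Ib,PU}. Since we have no mixing, we discard the directions in
which those arguments fail.

Let $\Y=L^2(P^t)$ and $a_z=\bar P_z/P^t-1\in\Y$.

\begin{lem}\label{lem:rank}
For $P\in\Lambda$ we have $Ea_Z=0$ and $E\|a_Z\|^2\le k$. Moreover, $\Y$ has a
subspace of codimension at most $kJ^3$ whose orthogonal projection $\Pi$
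satisfies
\[
E\|\Pi a_Z\|^2\le 2kJ^2/N.
\]
\end{lem}
\begin{proof}
The first claim is stationarity. The second follows from the convexity of
$\|\cdot\|^2$ and (\ref{eq:k}).

Let $\Gamma$ be the operator of the introduction for blocks of length $L$. For
$f\in\Y$ and $n\le N$ put $\sigma_nf=\sum_{i=1}^nf(Y_i)$, regarded as a function
of the future block. Let $G$ be the span of the right singular vectors of
$\Gamma$ with singular value above $1/J$. Then $\dim G\le kJ^2$. Define
\[
\Y'=\{f\in\Y:\ \sigma_nf\perp G\text{ for }n=1,2,4,\ldots,N/2\},
\]
which has codimension at most $kJ^3$. For $f\in\Y'$ and these $n$ we have
$\|\Gamma\sigma_nf\|\le\|\sigma_nf\|/J$. Splitting $\sigma_{2n}f$ into its two
halves and using stationarity,
\[
\|\sigma_{2n}f\|^2\le2\|\sigma_nf\|^2+2\|\sigma_nf\|\,\|\Gamma\sigma_nf\|
\le2(1+1/J)\|\sigma_nf\|^2 .
\]
Hence $\|\sigma_nf\|^2\le en\|f\|^2$ on $\Y'$ for all powers of two $n\le N$.
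For an orthonormal basis $(f_\alpha)$ of $\Y'$ it follows that
\begin{equation}
\sum_\alpha\|\Gamma\sigma_nf_\alpha\|^2\le en\|\Gamma\|_{\rm HS}^2\le ekn.
\label{eq:hs}
\end{equation}

Let $\F_u$ be generated by $Y_1,\ldots,Y_u$. We have
\[
N\langle a_Z,f\rangle=\sum_{i=1}^N\big(E[f(Y_i)|\F_{i-1}]-Ef(Y_i)\big).
\]
Write the $i$th term as a telescoping sum along the times
$2^j\lfloor(i-1)/2^j\rfloor$, $j=0,\ldots,J$. Collecting terms, with $n=2^j$,
\begin{align*}
N\langle a_Z,f\rangle&=\sum_{j=0}^{J-1}\sum_{b=0}^{N/(2n)-1}\Delta_{j,b}(f),\\
\Delta_{j,b}(f)&=\sum_{i=(2b+1)n+1}^{(2b+2)n}
\big(E[f(Y_i)|\F_{(2b+1)n}]-E[f(Y_i)|\F_{2bn}]\big).
\end{align*}
For fixed $j$ the $\Delta_{j,b}(f)$ are martingale differences, and hence
orthogonal. By stationarity $\|\Delta_{j,b}(f)\|\le\|\Gamma\sigma_nf\|$. So
(\ref{eq:hs}) gives
\[
\sum_\alpha\Big\|\sum_b\Delta_{j,b}(f_\alpha)\Big\|^2\le\frac N{2n}\,ekn\le2kN.
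\]
The triangle inequality over the $J$ values of $j$ yields
$N^2E\|\Pi a_Z\|^2\le2kNJ^2$.
\end{proof}

The next lemma thins out an average while preserving a few coordinates exactly.
It is a form of iterated rounding \cite{BF,Ba}.

\begin{lem}\label{lem:round}
Let $S\ge r\ge1$, let $b_1,\ldots,b_S\in\mathbb R^r$, and let
$\tau_1,\ldots,\tau_S$ be vectors in a Hilbert space. There is a probability
vector $w$ with at most $7r$ nonzero entries such that
\[
\sum_j\Big(w_j-\frac1S\Big)b_j=0,\qquad
\Big\|\sum_j\Big(w_j-\frac1S\Big)\tau_j\Big\|^2\le\frac2{rS}\sum_j\|\tau_j\|^2 .
\]
\end{lem}
\begin{proof}
Consider the polytope of $w\in[0,1/r]^S$ for which $\sum_j w_j$, $\sum_j w_jb_j$
and $\sum_j w_j\|\tau_j\|^2$ have the same values as for the uniform vector.
These are $r+2$ equations. Minimize
\[
\Phi(w)=\Big\|\sum_j\Big(w_j-\frac1S\Big)\tau_j\Big\|^2-2\sum_jw_j^2\|\tau_j\|^2
\]
over the polytope. Among the minimizers take one with the least number $p$ of
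free coordinates, meaning coordinates in $(0,1/r)$. Comparison with the uniform
vector gives $\Phi(w)\le0$. Together with $w_j\le1/r$ and the last equation,
this gives the stated inequality.

A Gram matrix of unit vectors has at most half of its eigenvalues above 2. So
the quadratic part of $\Phi$, restricted to the free coordinates, is
nonpositive on a subspace of dimension at least $p/2$. If $p>2(r+2)$, this
subspace contains a nonzero direction that preserves the equations. Along that
direction $\Phi$ is concave. One end of the feasible segment is then a minimizer
with fewer free coordinates, a contradiction. Thus $p\le2r+4$. At most $r$
coordinates equal $1/r$, and $3r+4\le7r$.
\end{proof}

Put
\begin{equation}
r=\lceil kJ^3\rceil+1,\qquad s=7r,\qquad
\Omega_L=k(\log L)^3\big(\rho_L+\log(kL)\big).\label{eq:Omega}
\end{equation}
Given $P\in\Lambda$ and $h:\A^{Nt}\to[0,1]$, call $(z_1,\ldots,z_s)$
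\emph{representative} if every $P(z_j)>0$ and some probability vector $w$
satisfies
\begin{equation}
\chi^2\Big(\sum_jw_j\bar P_{z_j}\Big\|P^t\Big)\le\frac{36}N,\qquad
\sum_jw_jh(z_j)\le Eh(Z)+\frac1N.\label{eq:rep}
\end{equation}

\begin{lem}\label{lem:rep}
For every $P\in\Lambda$ and $h$, the representative tuples have probability at
least $e^{-C\Omega_L}$ under $U_*^{\otimes s}$.
\end{lem}
\begin{proof}
Draw $S=sN^2$ independent copies $Z_j$ of $Z$. By Lemma \ref{lem:rank} and the
Markov and Chebyshev inequalities, each of
\[
\Big\|\frac1S\sum_ja_{Z_j}\Big\|^2\le\frac4N,\qquad
\frac1S\sum_j\|\Pi a_{Z_j}\|^2\le\frac{8kJ^2}N,\qquad
\frac1S\sum_jh(Z_j)\le Eh(Z)+\frac1N
\]
fails with probability at most $1/4$. Suppose all three hold. Apply Lemma
\ref{lem:round} with $\tau_j=\Pi a_{Z_j}$, and with $b_j$ consisting of $h(Z_j)$
and the coordinates of $(I-\Pi)a_{Z_j}$, padded with zeros. The resulting $w$
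has at most $s$ nonzero entries, satisfies the second part of (\ref{eq:rep}),
and has
\[
\Big\|\sum_jw_ja_{Z_j}\Big\|\le\frac2{\sqrt N}+\sqrt{\frac{16kJ^2}{rN}}
\le\frac6{\sqrt N}.
\]
The square of the left side is the $\chi^2$ divergence in (\ref{eq:rep}).

Thus, with probability at least $1/4$, some $s$ of the $S$ copies form a
representative tuple. By the union bound, $s$ independent copies are
representative with probability at least $S^{-s}/4$. Finally
$U_*\ge e^{-\rho_L}P^{Nt}$, and $s(\rho_L+\log S)+\log4\le C\Omega_L$.
\end{proof}

The main result of this section is the following.

\begin{thm}\label{thm:entropy}
Let $\Lambda$ be any class of stationary sources on $\A$, let
$k\ge k_L(\Lambda)$, and let $\epsilon\ge R_L^++1/L$. For every $t\le L/2$, the
set $\{P^t:P\in\Lambda\}$ is covered by at most $e^{C\Omega_L}$ Hellinger balls
of radius $26\sqrt{\epsilon t}$.
\end{thm}
\begin{proof}
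Let $N$ be the largest power of two with $Nt\le L$, so that $N\ge2$ and
$N>L/(2t)$. For $P\in\Lambda$ take $h(z)=d_H^2(\bar P_z,\bar U_z)/2$, with
$h(z)=0$ if $P(z)=0$. For a representative tuple, (\ref{eq:chain}),
(\ref{eq:rep}) and convexity give
\[
d_H\Big(P^t,\sum_jw_j\bar U_{z_j}\Big)\le\frac{6+\sqrt{LR_L^++2}}{\sqrt N}.
\]
Round $w$ to a probability vector $w'$ whose entries are multiples of $1/(sN)$,
with $\|w-w'\|_1\le1/N$. Since $\epsilon L\ge LR_L^++1$,
\begin{equation}
d_H\Big(P^t,\sum_jw'_j\bar U_{z_j}\Big)\le9\sqrt{\epsilon L/N}\le13\sqrt{\epsilon t}.
\label{eq:near}
\end{equation}

The mixture in (\ref{eq:near}) depends only on $(z_1,\ldots,z_s,w')$, and not on
$P$. Give these objects the product of $U_*^{\otimes s}$ and counting measure.
The total mass is at most $(sN+1)^s\le e^{C\Omega_L}$. By Lemma \ref{lem:rep},
those that satisfy (\ref{eq:near}) for a given $P$ have mass at least
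$e^{-C\Omega_L}$. These sets are disjoint for sources whose marginals are more
than $26\sqrt{\epsilon t}$ apart. This bounds the size of every packing, and a
maximal packing is a covering.
\end{proof}

The entropy bound is the same at all block lengths, while the squared radius
grows in proportion to $t$. So each block length will need the same number of
training symbols, about $\Omega_L/\epsilon$.

\section{Frozen Coders}\label{sec:frozen}

In this section the learner outputs a single source $Q\in\Lambda$. As with the
maximum likelihood estimator in \cite{HM}, $Q$ can give probability zero to
words that occur, so it has to be smoothed. We use an escape mechanism, in the
spirit of the mixtures over restart times in \cite{Wi}.

For $0<\epsilon\le1/2$, let $Q_\epsilon$ be the law of the following process.
It keeps a context, which is initially empty. At each step, with probability
$1-\epsilon$, it draws the next symbol from $Q$ given the context and appends
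the symbol to the context. With probability $\epsilon$ it \emph{escapes}: it
draws the symbol uniformly and empties the context. The \emph{frozen coder} for
$Q$ has codelength $-\log Q_\epsilon(x)$. It uses no source other than $Q$, and
$Q$ is never updated.

The Hellinger distance at a single block length does not control the redundancy
well. At a short length it misses long-range structure. At a long length it
treats a rare but expensive regime like a rare and cheap one. The distances at
all lengths together do control it.

\begin{lem}\label{lem:scales}
Let $P$ and $Q$ be stationary, $0<\epsilon\le1/2$ and $a\ge1$. Suppose that
$d_H^2(P^t,Q^t)\le a\epsilon t$ for every power of two $t$. If $k_l(P)\le k$,
then
\[
\frac1lD(P^l\|Q_\epsilon^l)\le Ca\,\epsilon\log\frac1\epsilon\,\log\frac{k|\A|}\epsilon .
\]
\end{lem}
\begin{proof}
Put $T=\lceil1/\epsilon\rceil$ and $B=4T/\epsilon$, and assume first that
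$l\le T$. Call a word $v$ \emph{bad} if $P(v)>BQ(v)$. Under $Q$, the word in any
fixed interval is bad with probability at most $1/B$.

Parse $x\in\A^l$ from the left. Extend the current segment as long as it does
not become bad. A symbol that would make it bad is an escape, and a new segment
starts after that symbol. Let $n=n(x)$ be the number of escapes, and let
$v_0,\ldots,v_n$ be the segments, which may be empty. None of them is bad. Then
\[
Q_\epsilon(x)\ge(1-\epsilon)^l\Big(\frac\epsilon{|\A|}\Big)^n\prod_iQ(v_i),
\qquad P(x)\le G(x)^n\prod_iP(v_i).
\]
Here $G(x)$ is the maximum, over intervals $I$, of $P(x_I|x_{<I})/P(x_I)$, and
$x_{<I}$ is the part of $x$ before $I$. Note that $G\ge1$, since $x_{<I}$ may be
empty. Therefore
\begin{equation}
\log\frac{P(x)}{Q_\epsilon(x)}\le2\epsilon l+n\log\frac{|\A|B^2}{\epsilon}
+n\log G+1_{\{n=0\}}\log\frac{P(x)}{Q(x)}.\label{eq:parse}
\end{equation}
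We bound the expectations of the last three terms under $P$.

\emph{The number of escapes:} The $n$ escapes end $n$ disjoint bad words.
Consider those with length in $(2^{j-1},2^j]$. Only $j\ge0$ with $2^{j-1}<l$
occur, which is at most $2+\log_2T$ values. Divide the positions into
$\lceil l/2^j\rceil\le2l/2^j$ cells of length $2^j$. At most two of these words
start in any one cell. If one does, the window of length $t=2^{j+1}$ that starts
with the cell contains a bad word; here we continue the source beyond position
$l$ if necessary.

Let $E_t\subset\A^t$ be the set of windows that contain a bad word. Since
$t\le4T$, we have $Q(E_t)\le t^2/B\le\epsilon t$. Also
$\sqrt{P(E_t)}\le\sqrt{Q(E_t)}+d_H(P^t,Q^t)$, so $P(E_t)\le4a\epsilon t$. Each
$j$ therefore contributes at most $32a\epsilon l$ to $En$, and
\[
En\le Ca\,\epsilon l\log(1/\epsilon).
\]

\emph{The loss of context:} Each ratio in the definition of $G$ has expectation
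at most $k$ by (\ref{eq:k}), so $EG\le kl^2$. Put $G_0=kT^2/\epsilon$. From
$\log G\le\log G_0+G/G_0$ and $n\le l$ we get
\[
E[n\log G]\le En\,\log G_0+\epsilon l.
\]

\emph{No escape:} For $0\le u\le B$ we have
$u\log u\le u-1+(4+\log B)(\sqrt u-1)^2$. This is immediate for $u\le1/4$, and
otherwise it follows from $\log u\le2(\sqrt u-1)$. When $n=0$ we have
$P(x)\le BQ(x)$. The last term of (\ref{eq:parse}) thus has expectation at most
\[
P(n=0)-Q(n=0)+(4+\log B)\,d_H^2(P^l,Q^l).
\]
The difference is at most $Q(n\ge1)\le l/B\le\epsilon l$, because $n\ge1$ means
that some prefix is bad. Passing to the next power of two gives
$d_H^2(P^l,Q^l)\le2a\epsilon l$. This proves the lemma for $l\le T$.

For $l>T$, cut $x$ into blocks of length $T$, separated by single symbols, where
the last block may be shorter. Force an escape at each of the at most
$\epsilon l$ separating symbols. By the chain rule, $D(P^l\|Q^l_\epsilon)$ is at
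most the sum of the divergences of the blocks plus two terms for each separator.
One is $\log(|\A|/\epsilon)$. The other is the mutual information between the
next block and everything before it, which is at most $\log k$.
\end{proof}

We also use the estimator of Le Cam and Birg\'e \cite{Bi}, \cite[Ch.~32]{PW}, in
the following form. Suppose a family of distributions is covered by $e^\Omega$
Hellinger balls of radius $\eta$. From $n$ IID samples with
$n\eta^2\ge C(\Omega+\log(1/\delta))$, one can estimate every member of the
family within distance $C\eta$, except with probability $\delta$.

\begin{thm}\label{thm:frozen}
Let $\Lambda$ be any class of stationary sources on $\A$. Let
$k\ge k_L(\Lambda)$, $R_L^++1/L\le\epsilon\le1/2$ and $0<P_e<1$. Put
$M=C_0(\Omega_L+\log(1/P_e))$, where $\Omega_L$ is given by (\ref{eq:Omega}) and
$C_0$ is a large absolute constant. Let the training consist of
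$\lfloor2M/\epsilon\rfloor$ independent sequences, the $i$th of length
\begin{equation}
t_i=\Big\lfloor\min\Big\{\frac1{2\epsilon},\frac{2M}{\epsilon i}\Big\}\Big\rfloor,
\qquad\text{so that}\qquad
m\le C\,\frac M\epsilon\log\frac1\epsilon .\label{eq:zipf}
\end{equation}
There is a learner with output $Q\in\Lambda$ such that for every
$P\in\Lambda$, with probability at least $1-P_e$,
\begin{equation}
\frac1lD(P^l\|Q_\epsilon^l)\le C\epsilon\log\frac1\epsilon\,\log\frac{k|\A|}\epsilon
\label{eq:frozen}
\end{equation}
for all test lengths $l$ with $k_l(P)\le k$, and in particular for all
$l\le L$. With $P_e=\epsilon$, the bound also holds on average over the training.
\end{thm}
\begin{proof}
The bound on $m$ is a harmonic sum. Let $t\le1/(2\epsilon)$ be a power of two.
Then $t\le L/2$, and at least $M/(\epsilon t)$ training sequences have length at
least $t$. Their first $t$ symbols are IID samples from $P^t$. Apply the
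Le Cam--Birg\'e estimator with the covering of Theorem \ref{thm:entropy}. There
are at most $\log_2L$ values of $t$. If $C_0$ is large enough, the union bound
shows that with probability at least $1-P_e$ the estimates $V_t$ satisfy
\[
d_H(P^t,V_t)\le C\sqrt{\epsilon t}\qquad\text{for all these }t.
\]

The learner outputs a source $Q\in\Lambda$ that satisfies the same inequalities,
or an arbitrary source if there is none. On the event above there is one, namely
$P$. The triangle inequality then gives $d_H^2(P^t,Q^t)\le C\epsilon t$ for
these $t$. For larger $t$ this holds because $d_H^2\le2$. Now apply Lemma
\ref{lem:scales}. The last claim follows because the redundancy of $Q_\epsilon$
never exceeds $\log(|\A|/\epsilon)$.
\end{proof}

With $L=l$ and $\epsilon=R_l^++1/l$, this is the achievability of (\ref{eq:law})
when $1/l\le R_l^+\le1/4$. The lengths (\ref{eq:zipf}) follow a truncated Zipf
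law, with a few long sequences and many short ones. If $k_l(\Lambda)\le k$ for
all $l$, the same coder works for test sequences of every length, including
those much longer than all of the training.

The theorem matches the universal coder up to two logarithms. When the
redundancy decays at a polynomial rate, a little more training pays for them,
and the frozen coder is strictly better.

\begin{cor}\label{cor:beat}
Let $K\ge1$ and $0\le\alpha<1$. Suppose that for all $L\ge l$,
\[
k_L(\Lambda)\le k,\qquad\rho_L+1\le K(L/l)^\alpha\,lR_l^+ .
\]
Put $\lambda=\log(kl|\A|)$. Then $m=O(k\,l\,\lambda^{5+2/(1-\alpha)})$ training
symbols give a frozen coder with average redundancy at most $R_l^+/2$ at every
test length. The implied constant depends only on $K$ and $\alpha$.
\end{cor}
\begin{proof}
Take $L=\lceil C_1l\lambda^{2/(1-\alpha)}\rceil$ and
$P_e=\epsilon=K(l/L)^{1-\alpha}R_l^+$. Then
$\epsilon\ge(\rho_L+1)/L\ge R_L^++1/L$. The two logarithms in (\ref{eq:frozen})
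are $O(\lambda+\log C_1)$, and $R_l^+\le\lambda$. So for $C_1=C_1(K,\alpha)$
large enough, $\epsilon\le1/2$ and (\ref{eq:frozen}) is at most $R_l^+/2$.
Finally $M/\epsilon=O(kL\lambda^4)$.
\end{proof}

For example, the hidden Markov sources with a fixed number of states and a fixed
alphabet have $\rho_L=O(\log L)$ \cite[Prop.~3]{HJiW}. They include the IID
sources, so $lR_l^+$ is also of order $\log l$. The corollary therefore applies,
with no condition on the transition probabilities. But it needs no
parametrization, and it applies equally to any class with bounded $k_L$ whose
two redundancies $lR_l^+$ and $\rho_l$ are of order $l^\alpha$ with $0<\alpha<1$.

\section{Extension to Slowly Converging Classes}\label{sec:slow}

Theorem \ref{thm:frozen} says nothing when $R_L^+$ decays only logarithmically,
or when $\log k$ is comparable with $1/R_L^+$. For these classes we use a
\emph{frozen block coder}. The learner outputs one distribution $V$ on $\A^t$,
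and successive blocks are coded independently with $V$. Nothing is carried from
one block to the next.

\begin{thm}\label{thm:block}
Let $\Lambda$ be any class of stationary sources on $\A$, let $L\ge2$ be a power
of two, and let $k\ge k_L(\Lambda)$. There is a divisor
$t\le2L^{1/3}(\log(kL))^{2/3}$ of $L$ with the following property. From $n$
independent training sequences of length $t$, so that $m=nt$, one can learn a
frozen block coder whose average redundancy is at most
\begin{equation}
R_L^++C\log|\A|\,\Big(\frac{\log(kL)}L\Big)^{1/3}+\frac{C\Omega_L}m\label{eq:block}
\end{equation}
for every $P\in\Lambda$ and every test length $l\le L$ that is a multiple of $t$.
\end{thm}
\begin{proof}
Let $t$ be the least power of two that is at least $L^{1/3}(\log(kL))^{2/3}$. If
$t>L/2$, the second term of (\ref{eq:block}) exceeds $\log|\A|$ for large $C$,
and we use the uniform code with $t=1$ instead. Otherwise put $N=L/t$ and
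$B=\log(2|\A|^t)$.

To each tuple $\mathbf z=(z_1,\ldots,z_s)$ associate the distribution
\[
W_{\mathbf z}=\frac12|\A|^{-t}+\frac1{2s}\sum_{j=1}^s\bar U_{z_j},
\]
for which $0\le-\log W_{\mathbf z}\le B$. Given $P$, apply Lemma \ref{lem:rep}
with
\[
h(y_1,\ldots,y_N)=\frac1{NB}\sum_{i=1}^N\sum_{y}P(y|y_1\ldots y_{i-1})
\log\frac2{|\A|^{-t}+U(y|y_1\ldots y_{i-1})},
\]
and $h=0$ on sequences of probability zero. This takes values in $[0,1]$. With
$H$ denoting entropy, the chain rule gives
$B\,Eh(Z)\le\log2+(H(P^L)+LR_L^+)/N$.

Let $\mathbf z$ be representative, with weights $w$, and put
$\tilde P=\sum_jw_j\bar P_{z_j}$. For every $j$ and every initial string $v$ of
fewer than $N$ blocks of $z_j$, we have
$W_{\mathbf z}(y)\ge(|\A|^{-t}+U(y|v))/(2sN)$. Hence
\[
-\sum_y\tilde P(y)\log W_{\mathbf z}(y)\le\log(sN)+B\sum_jw_jh(z_j).
\]
By (\ref{eq:rep}), the total variation distance between $\tilde P$ and $P^t$ is
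at most $3/\sqrt N$. Therefore
\[
-\sum_yP^t(y)\log W_{\mathbf z}(y)\le c_P:=t\Big(\frac{H(P^L)}L+R_L^+\Big)
+\log(2sN)+\frac{4B}{\sqrt N}.
\]

We finish with the averaging argument of \cite{YB}. Let $W$ be the mixture of
the IID block sources $W_{\mathbf z}$ with the prior $U_*^{\otimes s}$. Restrict
the prior to the representative tuples and use Jensen's inequality. For the
training blocks $X_1,\ldots,X_n$ this gives
\[
-E\log W(X_1,\ldots,X_n)\le C\Omega_L+nc_P .
\]
The learner outputs $V=\frac1n\sum_{i=1}^nW(\cdot|X_1,\ldots,X_{i-1})$. By
convexity, its average codelength for a new block is at most $c_P+C\Omega_L/n$.

Divide by $t$ and subtract $H(P^l)/l$, which is at least $H(P^L)/L$ by
stationarity. Since $\log(2sN)\le C\log(kL)$ and $B\le2t\log|\A|$, the choice of
$t$ gives (\ref{eq:block}).
\end{proof}

The factor in front of $R_L^+$ is now exactly 1. If the middle term of
(\ref{eq:block}) is at most $\delta R_L^+$, then $C\Omega_L/(\delta R_L^+)$
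training symbols give redundancy at most $(1+2\delta)R_L^+$. This is again the
amount (\ref{eq:law}), up to logarithms. For a fixed alphabet the middle term
tends to zero whenever $\log k=o(L)$, so the theorem covers the whole
subexponential range of $k$.

\section{Converse}\label{sec:conv}

We now show that none of the three factors in (\ref{eq:law}) can be improved,
even if the coder is allowed to keep learning from the test sequence.

\begin{thm}\label{thm:conv}
There is an absolute constant $c>0$ with the following property. Let $k\ge1$ and
$1\le q\le l$ be integers, and let $0<w\le1$. There is a class of stationary
sources on $2kq+1$ letters such that, for all $L$,
\[
k_L(\Lambda)\le k+1,\qquad\rho_L\le q,\qquad R_L^+\le\frac{wq}L,\qquad
R_l^+\ge\frac{cwq}l,
\]
and such that
\[
R_l^+(m)\ge\frac12R_l^+\qquad\text{whenever}\qquad m\le2c^2\,\frac{kq}{R_l^+}.
\]
\end{thm}
\begin{proof}
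The letters are $0$ and the triples $(j,i,b)$ with $1\le j\le k$, $1\le i\le q$
and $b=\pm1$. Put $\delta=\frac12\sqrt{q/l}$. For $\theta\in\{\pm1\}^{k\times q}$,
the source $P_\theta$ emits only zeros with probability $1-w$. Otherwise it
chooses a regime $j$ uniformly, once and for all. It then emits IID letters
$(j,i,b)$ with probabilities $(1+\delta\theta_{ji}b)/(2q)$.

Every letter reveals the regime, and given the regime the letters are
independent. So $k_L\le k+1$. The sum in (\ref{eq:rho}) is at most $1-w+w2^q$, so
$\rho_L\le q$.

Let $\theta$ be uniform, and let $I_L\le q\log2$ be the mutual information
between the row $\theta_j$ and $L$ letters of regime $j$. By symmetry, the
uniform mixture has the same divergence from every $P_\theta^L$. It is therefore
minimax, and $LR_L^+=wI_L$.

To bound $I_l$ from below, fix $i$, and in regime $j$ merge all letters with a
different second index. The law of the result depends only on $\theta_{ji}$. The
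Hellinger affinity of its two possible laws, for $l$ letters, is
\[
\Big(1-\frac{1-\sqrt{1-\delta^2}}q\Big)^l\le e^{-l\delta^2/(2q)}=e^{-1/8}.
\]
Their total variation distance is thus at least $1-e^{-1/8}$. By Pinsker's
inequality the letters carry information at least $c=(1-e^{-1/8})^2/2$ about
$\theta_{ji}$. These signs are independent, so $I_l\ge cq$.

Let $\mathcal T$ be the training. Whatever the lengths, the expected number of
its letters from regime $j$ is $wm/k$. Each of them has divergence at most
$\delta^2$ from the uniform law on that regime. Hence
\[
I(\theta_j;\mathcal T)\le\frac{wm\delta^2}k=\frac{wmq}{4kl}.
\]
The average codelength redundancy of any learner on a test sequence $X^l$ is at
least $I(\theta;X^l|\mathcal T)$. Condition on the regime of $X^l$, which is
independent of $(\theta,\mathcal T)$. In regime $j$ the conditional information
is at least $I_l-I(\theta_j;\mathcal T)$. Therefore
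\[
lR_l^+(m)\ge w\Big(I_l-\frac{wmq}{4kl}\Big).
\]
If $m\le2c^2kq/R_l^+$, then $m\le2ckl/w$, and the right side is at least
$wI_l/2=lR_l^+/2$.
\end{proof}

When $wq\ge1$, Theorem \ref{thm:frozen} applies to this class with
$\epsilon=2wq/L$ and with $L$ larger than $l$ by a factor polylogarithmic in
$kl$. It halves the redundancy using $kq/R_l^+$ symbols, times such a factor. The
upper and lower bounds thus agree up to logarithms, for all these values of the
three parameters. Taking $w$ small shows that the pointwise redundancy $\rho_l$
in (\ref{eq:law}) cannot be replaced by the average redundancy $lR_l^+$.

The same class shows that order 2 is the right order in (\ref{eq:k}). For
$1<\beta<2$, the order-$\beta$ R\'enyi divergence between the joint law of past
and future and the product of the marginals is
\[
\frac1{\beta-1}\log\big((1-w)^{2-\beta}+k^{\beta-1}w^{2-\beta}\big).
\]
Take $w=k^{-(\beta-1)/(2-\beta)}$ and $q=l=\lceil1/w\rceil$. This divergence is
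then at most $(\log2)/(\beta-1)$, and so is the Shannon information. Yet the
training needed exceeds $\rho_l/R_l^+$ by a factor of order $k$, which is a
positive power of $l$. The Shannon information suffices for predicting a sequence
from its own past \cite{HJiW}, but it does not suffice for learning to code a new
sequence.

\section{Conclusions}

The moderate training found in \cite{HM} does not depend on the sources being
simple. For any class of stationary sources on a finite alphabet, a universal
code can be turned into a frozen learned coder. Up to logarithmic factors, the
price is $k\rho/R$ training symbols, and for some classes no coder can do with
less. The price becomes exponential in $l$, as in \cite{HZ}, only when the
order-2 information between past and future grows linearly with $l$.

There are several limitations. We have not optimized the logarithmic factors, and
they hide the difference between $l$ and $l/\log l$. The converse holds for the
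worst class with given parameters, on an alphabet that grows with them, and a
particular class can be easier. We have not shown that the length profile
(\ref{eq:zipf}) is necessary. Finally, the learners are not computationally
efficient. It would be interesting to know whether an efficient universal coder
always yields an efficient frozen one.

\end{document}
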